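# Tight Tolerance Bounds for Learning Finite Latent Variable Models with Power-Type Bregman Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the constraints of the latent minimum Bregman divergence principle can be met by a polynomial time algorithm that matches the globally optimal divergence to any prescribed precision. The setting is a finite, explicitly listed space with a uniform default distribution, $n$ distinct observations and $N$ bounded features. If the generator of the divergence has curvature of order $t^{\alpha-2}$, we attain a constraint violation of order
$$\min\left\{\frac Nn,\ \left(\frac{\log 2N}{n}\right)^{a/(a+2)}\right\},\qquad a=\min\{2,\max\{1,\alpha\}\}.$$
For $0\le\alpha\le2$ and $N$ any fixed power of $n$, we prove that attaining a sufficiently small constant multiple of this bound is NP-hard, even with one latent bit. The same holds for $\alpha>2$ when the power exceeds one. With many features, the quadratic divergence can therefore be optimized to within sampling error, while the Kullback-Leibler and Itakura-Saito divergences cannot unless P = NP.

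**Index Terms** — latent variables, Bregman divergence, maximum entropy, hardness of approximation, dependent rounding, expander walks.

## 1 Introduction

Wang and Schuurmans [17] proposed the *latent minimum Bregman divergence* (LMB) principle for learning from incomplete data. It asks for the model closest to a default distribution among those whose feature expectations agree with the data, after the model itself has filled in the hidden values. The Kullback-Leibler (KL) case is the latent maximum entropy principle [18]. Since the constraints are non-linear, the AM-IS algorithm of [17] aims only at feasible models of an additive form, and the minimization is left to restarts. Later work on noisy observations keeps the corresponding log-linear approximation [7].

This leaves two questions. How close can an efficient algorithm come to solving the principle globally? And does it help to replace the KL divergence by another Bregman divergence?

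We ask for a model whose divergence is no larger than the true optimum, up to numerical precision, and we measure its largest constraint violation, the *tolerance*. The natural benchmark is $\sqrt{\log N/n}$, the sampling error of $N$ bounded averages over $n$ observations. Constraints are commonly relaxed by this amount in ordinary maximum entropy estimation [10].

Suppose that the space is finite and explicitly listed, the default is uniform, the observations are distinct, and there are $N=\lceil n^\gamma\rceil$ features bounded by one, for a fixed $\gamma>0$. Unless P = NP, the best tolerance attainable in polynomial time is the following, up to constant factors.

| Divergence | Best tolerance |
|---|---|
| Itakura-Saito, KL, Bernoulli | $\min\{N/n,\ (\log n/n)^{1/3}\}$ |
| $\phi(t)=t^\alpha$, $1<\alpha<2$ | $\min\{N/n,\ (\log n/n)^{\alpha/(\alpha+2)}\}$ |
| Quadratic | $\min\{N/n,\ (\log n/n)^{1/2}\}$ |

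This covers all four examples of [17]. We know of no published global guarantee or tolerance lower bound for the unrestricted principle. We also show that additive models cannot give such a guarantee, however they are computed.

The exponent has a simple explanation. A near-optimal model can give $k$ observations $x$ times their empirical weight only if $kx^a=O(n)$. Ignoring the non-linearity at these observations costs $k/n$, and rounding them at random costs $(x/n)\sqrt{k\log N}$. The two costs meet at $(\log N/n)^{a/(a+2)}$. Our lower bound encodes an NP-hard problem at exactly this scale.

Several tools come from earlier work. The $N/n$ upper bound is a Shapley-Folkman argument, as used for separable optimization in [3, 9, 16]. Sampling and vector balancing versions of that argument appear in [2, 13]. Our rounding combines the floating variables of Beck and Fiala [5] with an exponential potential, in the manner of [4, 14, 15]. Amplifying a hardness gap with a Hadamard matrix is due to Charikar, Newman and Nikolov [8]. To obtain the correct logarithm deterministically we combine it with expander walks, a standard derandomization device [1]. What we add is the link between the growth of the divergence and the rounding error, and a reduction showing that this link is tight.

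## 2 The LMB principle with tolerance

Let $\mathcal X=\mathcal Y\times\mathcal Z$ be finite, with $y$ observed and $z$ hidden. Put $D=|\mathcal X|$ and $q_0\equiv1/D$. The features $f:\mathcal X\to[-1,1]^N$ are given as a table of rationals. The empirical distribution $\tilde p$ is rational and satisfies $\tilde p(y)\le1/n$ for all $y$, where $n\ge2$. This holds for a sample of $n$ distinct points.

A *model* consists of a marginal $p(y)$ and conditionals $p(z|y)$, with $p(y,z)=p(y)p(z|y)$. Any conditional is allowed where $p(y)=0$. Nothing depends on this convention, since every model we construct is strictly positive. For a convex function $\phi$, let
$$B_\phi(p;q_0)=\sum_{x}\Delta_\phi(p(x);1/D),\qquad \Delta_\phi(s;t)=\phi(s)-\phi(t)-\phi'(t)(s-t),$$
with values at $s=0,1$ defined by limits. The *residual* of a model is the vector
$$R(p)=\sum_xp(x)f(x)-\sum_y\tilde p(y)\sum_zp(z|y)f(y,z).\tag{1}$$
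The LMB principle of [17] is the problem
$$\mathrm{OPT}=\inf\{B_\phi(p;q_0):R(p)=0\}.$$
It is always feasible, since any model with marginal $\tilde p$ has residual zero.

**LMB principle with tolerance $\tau$** Given $\delta>0$, find a model $p$ such that
$$B_\phi(p;q_0)\le\mathrm{OPT}+\delta\qquad\text{and}\qquad\|R(p)\|_\infty\le\tau.\qquad∎$$

Polynomial time means polynomial in the length of the input and in $\log(1/\delta)$. The function $\phi$ is fixed, and we assume that $\Delta_\phi$ can be evaluated at rational arguments to accuracy $\delta$ in polynomial time.

**Definition 1.** *Let $\alpha\ge0$ be rational. A function $\phi\in C^2(0,1)$ has order $\alpha$ if, for some $\kappa\ge1$,*
$$\phi''(t)\ge t^{\alpha-2}/\kappa\ \text{ on }(0,1),\qquad\phi''(t)\le\kappa t^{\alpha-2}\ \text{ on }(0,1/2].$$

**Examples**

1. The KL generator $t\log t$ has order 1.
2. The quadratic generator $t^2$ has order 2. More generally, $t^\alpha$ has order $\alpha$ for rational $\alpha>1$.
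3. The Itakura-Saito generator $-\log t$ has order 0.
4. The Bernoulli generator $t\log t+(1-t)\log(1-t)$ has order 1.

From now on $\phi$ has order $\alpha$. We do not assume that $B_\phi$ is jointly convex. Write
$$a=\min\{2,\max\{1,\alpha\}\},\qquad L=\log2N,\qquad\sigma=(L/n)^{a/(a+2)},\qquad\rho=\min\{N/n,\sigma\}.$$
We compare $B_\phi$ with a normalized power divergence. Let
$$g(u)=\int_1^u(u-s)s^{\alpha-2}\,ds,\qquad G(p)=\frac1D\sum_xg(Dp(x)).$$
The function $g$ is convex, non-negative and vanishes only at 1. Taylor's formula gives, term by term,
$$D^{\alpha-1}B_\phi(p;q_0)\ge G(p)/\kappa,\qquad D^{\alpha-1}B_\phi(p;q_0)\le\kappa\,G(p)\ \text{ if }\max_xp(x)\le\tfrac12.\tag{2}$$

The additive models of [17] have the form $(\phi')^{-1}(\phi'(q_0)+\langle\lambda,f(x)\rangle)$. They depend on $x$ only through $f(x)$, and this remains true after normalizing or taking limits. That property alone rules them out for our purpose.

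**Proposition 1.** *Let $|\mathcal Y|\ge4n$ be even. There is an instance with one feature and one latent bit in which $\mathrm{OPT}\le C(n/|\mathcal Y|)D^{1-\alpha}$, while every additive model with $|R(p)|\le1/10$ has $B_\phi(p;q_0)\ge cD^{1-\alpha}$. Here $c,C>0$ depend only on $\phi$.*

*Proof.* Let $f(y,z)=z$ on one half of $\mathcal Y$, containing the $n$ distinct observations, and let $f=0$ on the other half. Put $h=n/|\mathcal Y|$. Change $q_0$ only by setting
$$p(1|y)=\frac{1-2h}{4(1-h)}\in[1/6,1/4]$$
at the observations. The result is feasible and has $G(p)\le h\max\{g(1/3),g(2)\}$.

Now let $p$ be additive, and let $u$ be the mass it gives to $\{f=1\}$. If $1/8\le u\le1/2$, then
$$|R(p)|=\left|u-\frac{3u}{1+2u}\right|\ge u(1-u)>\frac1{10}.$$
Otherwise Jensen's inequality on $\{f=1\}$ gives $G(p)\ge\frac14\min\{g(1/2),g(2)\}$. Both claims follow from (2). ∎

## 3 Preliminaries: Rounding random models

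The divergence and the residual are both sums over $y$. We relax the problem by allowing each row $p(y,\cdot)$ to be random.

A *state* at $y$ is a vector $v\in(0,1)^{\mathcal Z}$ together with a *price*, which is a number at least $\sum_z\Delta_\phi(v(z);1/D)$. Its mass is $|v|=\sum_zv(z)$, and its residual is
$$R_y(v)=\sum_zv(z)f(y,z)-\tilde p(y)\sum_z\frac{v(z)}{|v|}f(y,z).\tag{3}$$
Note that $\|R_y(v)\|_\infty\le\max\{|v|,\tilde p(y)\}$.

**Definition 2.** *A lottery $\theta$ assigns to each $y$ a finitely supported distribution $\theta_y$ over states. Its mass, its price and its residual $R(\theta)$ are the sums over $y$ of the corresponding expectations $\mathbb E_y$. A symbol $y$ is undecided if $\theta_y$ has more than one state in its support.*

A lottery of mass one with no undecided symbol is a positive model, whose divergence is at most its price. We use two operations to reach such a lottery. All data below are rational.

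**Lemma 1. (Merging)** *Replace a part of $\theta_y$ of total weight $\eta$ by a single state of weight $\eta$, obtained by averaging the vectors and prices of that part. This preserves mass and price, does not increase $\mathbb E_y|v|^a$, and changes $R(\theta)$ by at most $2\eta/n$ in the maximum norm.*

*Proof.* Convexity shows that the averaged price is admissible and that the moment does not increase. The first term of (3) is linear in $v$, and the second has norm at most $1/n$. ∎

**Lemma 2. (Rounding)** *Each of the following can be done in deterministic polynomial time while preserving mass and price.*

1. *Reduce the number of undecided symbols to at most $N+2$ without changing the residual.*
2. *Suppose that $\|R_y(v)\|_\infty\le h$ for all states of undecided symbols, that $\sum_y\mathrm{Var}_y(R_{y,i})\le V$ for each coordinate $i$, and that $0<\lambda\le1/(48h)$. Reduce the number of undecided symbols to at most two, changing the residual by at most $(L+1)/\lambda+12\lambda V$.*

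*Proof.* For part 1, pick $N+3$ undecided symbols and two states at each. Transferring weight within these pairs gives $N+3$ degrees of freedom, so some nonzero direction preserves mass, price and residual. Follow it until a weight vanishes, delete that state, and repeat.

For part 2, pick three undecided symbols, with states $v_j,v_j'$ for $j=1,2,3$. Take a nonzero direction of transfer that preserves mass and price. Follow it forwards or backwards until a weight vanishes. For the moment, choose between these two moves at random so that the mean displacement is zero. Consider
$$\Psi=\sum_{i=1}^N\sum_{\pm}\exp\Big(\pm\lambda\big(R_i(\theta)-R_i(\theta^0)\big)+12\lambda^2\sum_y\mathrm{Var}_y(R_{y,i})\Big),$$
where $\theta^0$ is the initial lottery.

Fix one term of $\Psi$, and let $X=\pm R_{y,i}$ at the $j$th chosen symbol. Suppose the mean of $X$ changes from $m_j$ to $m_j+\xi_j$. Its variance then changes by
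$$\zeta_j=\xi_j\big(X(v_j)+X(v_j')-2m_j-\xi_j\big).$$
Thus $\mathbb E\xi_j=0$, $\mathbb E\zeta_j=-\mathbb E\xi_j^2$, $|\xi_j|\le2h$ and $|\zeta_j|\le4h|\xi_j|$. The exponent changes by $U=\lambda\sum_j\xi_j+12\lambda^2\sum_j\zeta_j$, and
$$|U|\le2\lambda\sum_j|\xi_j|\le1,\qquad\mathbb EU^2\le12\lambda^2\sum_j\mathbb E\xi_j^2=-\mathbb EU.$$
Hence $\mathbb Ee^U\le1+\mathbb EU+\mathbb EU^2\le1$. It follows that one of the two moves does not increase $\Psi$.

Let $S$ be the initial number of states. By numerical evaluation we can select a move that increases $\Psi$ by a factor of at most $1+1/S$. There are at most $S$ moves, so at the end $\Psi\le2N\exp(1+12\lambda^2V)$. Since variances are non-negative, the stated bound follows.

In both parts the direction depends only on the chosen states, which never change, and it can be taken to be an integer vector of polynomial length. A move multiplies a common denominator of the weights by one entry of this vector. All numbers therefore keep polynomial length. ∎

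## 4 The relax-and-round algorithm

We first compute a lottery that does as well as the best feasible model.

**Lemma 3.** *A lottery with mass one, price at most $\mathrm{OPT}+\delta$ and $\|R(\theta)\|_\infty\le1/n$ can be found in polynomial time.*

*Proof.* Put $t_0=1/(16nD^2)$ and $M=128n^2D^3$. We move an arbitrary feasible model onto a grid in three steps.

1. Raise each marginal below $t_0$ to $t_0$, keeping its conditional.
2. Round each entry towards $1/D$ to a positive multiple of $1/M$, moving it by at most $1/M$.
3. Restore total mass one by moving entries towards $1/D$ in units of $1/M$.

The last step is possible because $q_0$ lies on the grid and has mass one. Every entry moves towards $1/D$ without passing it, so the divergence does not increase.

Step 3 either adds mass at most $D/M$ or removes mass at most $2Dt_0$. The total $\ell_1$ movement is at most $4Dt_0\le1/(4n)$. To control the conditionals, use the inequality
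$$\big\|u/|u|-v/|v|\big\|_1\le2\|u-v\|_1/|u|$$
for nonzero non-negative vectors. Step 2 and any additions in step 3 act on rows of mass at least $t_0$, so they change a conditional by at most $4D/(Mt_0)=1/(2n)$. Removals act on rows of mass at least $1/D$, so they change a conditional by at most $4D^2t_0=1/(4n)$. By (1), the grid model has residual at most $1/n$.

Now let $t$ range over the multiples of $1/M$ in $(0,1]$, and $s$ over those in $(0,1)$. Compute rationals $c(s)$ with $0\le c(s)-\Delta_\phi(s;1/D)\le\delta/D$. Minimize $\sum c(s)\nu_{ytzs}$ over non-negative variables $\theta_{yt}$ and $\nu_{ytzs}$, subject to
$$\sum_t\theta_{yt}=1,\qquad\sum_s\nu_{ytzs}=\theta_{yt},\qquad\sum_{z,s}s\,\nu_{ytzs}=t\,\theta_{yt},\qquad\sum_{y,t}t\,\theta_{yt}=1,$$
$$\Big\|\sum_{y,t,z,s}\big(1-\tilde p(y)/t\big)\,s\,f(y,z)\,\nu_{ytzs}\Big\|_\infty\le1/n.$$
This is a linear program of polynomial size. Each grid model above gives a 0-1 solution, so its value is at most $\mathrm{OPT}+\delta$.

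For each $\theta_{yt}>0$ in an optimal solution, create a state at $y$ with weight $\theta_{yt}$, entries $v(z)=\sum_ss\,\nu_{ytzs}/\theta_{yt}$ and price $\sum_{z,s}c(s)\nu_{ytzs}/\theta_{yt}$. Its mass is $t$, and its price is admissible by Jensen's inequality. These states form the required lottery. ∎

The order of $\phi$ enters through the next lemma. Since the empirical marginal is always feasible, a near-optimal lottery cannot be much more concentrated than the sample.

**Lemma 4.** *Let $A=2+\kappa^2+\kappa\alpha^2$. A lottery with mass one and price at most $\mathrm{OPT}+D^{1-\alpha}$ satisfies*
$$\sum_y\mathbb E_y|v|^a\le An^{1-a}.\tag{4}$$

*Proof.* If $\alpha\le1$, the left side equals one. Let $\alpha>1$, so that
$$g(u)=\frac{u^\alpha-1-\alpha(u-1)}{\alpha(\alpha-1)}.$$
The model $\tilde p(y)/|\mathcal Z|$ is feasible, and $\sum_y\tilde p(y)^\alpha\le n^{1-\alpha}$. The upper bound in (2) gives
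$$D^{\alpha-1}\mathrm{OPT}\le\frac{\kappa\,(|\mathcal Y|/n)^{\alpha-1}}{\alpha(\alpha-1)}.$$
Apply the lower bound in (2) to the entries of each state and take expectations. The linear part of $g$ cancels because the mass is one. Using $\sum_zv(z)^\alpha\ge|\mathcal Z|^{1-\alpha}|v|^\alpha$, we obtain
$$|\mathcal Y|^{\alpha-1}\sum_y\mathbb E_y|v|^\alpha\le1+\kappa^2(|\mathcal Y|/n)^{\alpha-1}+\kappa\alpha(\alpha-1).$$
Since $|\mathcal Y|\ge n$, this yields $\sum_y\mathbb E_y|v|^\alpha\le(A-1)n^{1-\alpha}$, which proves (4) for $\alpha\le2$. For $\alpha>2$, use $(n|v|)^2\le n|v|+(n|v|)^\alpha$. ∎

A moment bound still allows rare states of large mass. These can be removed cheaply.

**Lemma 5.** *Let $\theta$ satisfy (4) and let $T>0$. By merging, we can ensure that all states of undecided symbols have mass at most $2T$, while changing the residual by at most $2A(nT)^{-a}$.*

*Proof.* Let $\eta_y=\mathbb E_y[\,|v|\,\mathbf 1_{|v|>T}\,]/T$. By (4), $\sum_y\eta_y\le An^{1-a}T^{-a}$. If $\eta_y\ge1$, merge all of $\theta_y$.

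If $0<\eta_y<1$, the states of mass above $T$ have total weight at most $\eta_y$. Merge them together with enough weight from the other states to make the merged weight exactly $\eta_y$. The new state has mass at most $(T\eta_y+T\eta_y)/\eta_y=2T$. Lemma 1 bounds the total change in the residual. ∎

**Relax-and-round algorithm:**

*Relaxation:* Decrease $\delta$ if necessary so that $\delta\le D^{1-\alpha}$, and compute the lottery of Lemma 3.

*Rounding:* If $N/n\le\sigma$, apply part 1 of Lemma 2. Otherwise let $x=(n/L)^{1/(a+2)}$. Apply Lemma 5 with a rational $T\in[x/n,2x/n]$, and then part 2 of Lemma 2 with a rational $\lambda\in[L/(384\sigma),L/(192\sigma)]$.

*Output:* Merge each remaining undecided symbol completely, and return the resulting model. ∎

**Theorem 1.** *For every $\phi$ of order $\alpha\ge0$ there is a constant $C$ such that, in the setting of Section 2, the LMB principle with tolerance $C\rho$ can be solved in deterministic polynomial time.*

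*Proof.* If $L>n$, then $\rho\ge1$, and we may return $q_0$ because every residual has norm at most 2. Assume $L\le n$ and run the algorithm. Mass and price are preserved throughout, so the output is a model with divergence at most $\mathrm{OPT}+\delta$.

In the first branch the residual is at most $1/n+2(N+2)/n\le7N/n$.

In the second branch we have $x\ge1$ and
$$x^{-a}=\sigma,\qquad\frac{x^{2-a}}n=\frac{\sigma^2}L,\qquad\frac{Lx}{\sigma n}=\frac1x.$$
Lemma 5 changes the residual by at most $2A\sigma$ and preserves (4). Afterwards we may take $h=2T$, and then $\lambda h\le1/(48x)\le1/48$. For each coordinate $i$,
$$\sum_y\mathrm{Var}_y(R_{y,i})\le\sum_{y\text{ undecided}}\big(\mathbb E_y|v|^2+\tilde p(y)^2\big)\le(2T)^{2-a}An^{1-a}+\frac1n\le(4A+1)\frac{\sigma^2}L.$$
Lemma 2 therefore changes the residual by $O(A\sigma)$. The relaxation and the final merging contribute at most $5/n=O(\sigma)$.

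Both estimates hold whichever branch is taken, so the comparison of $N/n$ with $\sigma$ need only be made approximately. ∎

## 5 A matching lower bound

For any model put
$$r(y,z)=\big(p(y)-\tilde p(y)\big)\,p(z|y),\qquad\text{so that}\qquad R(p)=\sum_xr(x)f(x).$$
Features thus impose linear equations on $r$. The hardness comes from one further restriction: within a row $r(y,\cdot)$, all nonzero entries have the same sign. We use these signs to select an independent set in a graph.

We rely on two published results.

- **Independent set** [6]. There is a rational $\varepsilon\in(0,1/10]$ for which the following is NP-hard. Given a graph with $k$ vertices and maximum degree at most three, and an integer $s\le k$, distinguish the case in which there is an independent set of size $s$ from the case in which every independent set has size less than $s-5\varepsilon k$. We call these *yes* and *no* graphs.
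- **Expanders** [11], [12, Section 8]. For every square $M$ there is an explicit graph on $M$ vertices, of degree at most eight, in which every set $S$ with $|S|\le M/2$ has at least $c_0|S|$ neighbors outside $S$. Here $c_0>0$ is absolute.

The first lemma turns many small violations into one large violation.

**Lemma 6.** *There is an absolute constant $C_0$ such that, for all integers $1\le J\le d$, one can construct a $\pm1$ matrix $W$ with $d$ columns and at most $C_0^Jd$ rows satisfying*
$$\|W\xi\|_\infty\ge\tfrac18\sqrt{J/d}\;\|\xi\|_1\qquad\text{for all }\xi\in\Re^d.$$
*The construction takes time polynomial in $C_0^Jd$.*

*Proof.* Let $M$ be the power of four with $d/J<M\le4d/J$. In the expander on $M$ vertices, let $\mathcal N(S)$ be the set of vertices within distance $r_0$ of $S$, where $r_0$ is a constant with $(1+c_0)^{r_0}\ge4$. Then
$$|\mathcal N(S)|\le M/2\quad\Longrightarrow\quad|S|\le|\mathcal N(S)|/4.\tag{5}$$
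Let $H_1,\dots,H_M$ be the rows of the Sylvester-Hadamard matrix. The rows of $W$ are all the concatenations
$$(\pm H_{i_1},\dots,\pm H_{i_J})\qquad\text{with }i_{j-1}\in\mathcal N(i_j)\text{ for }j=2,\dots,J,$$
restricted to their first $d$ coordinates. Their number is at most $C_0^Jd$ for a suitable $C_0$.

Pad $\xi$ with zeros, split it into blocks $\xi^1,\dots,\xi^J$ of length $M$, and put $u_j(i)=|\langle H_i,\xi^j\rangle|$. Let $\Pr$ and $\|\cdot\|$ denote the uniform probability on the vertices and its $L^2$ norm. By orthogonality, $\|u_j\|=\|\xi^j\|_2\ge\|\xi^j\|_1/\sqrt M$.

Define $\Phi_0=\Psi_0=0$ and
$$\Psi_j(i)=\max_{i'\in\mathcal N(i)}\Phi_{j-1}(i'),\qquad\Phi_j=\Psi_j+u_j.$$
Then $\Phi_{j-1}\le\Psi_j\le\Phi_j$ and $\max\Phi_J=\|W\xi\|_\infty$. Let $m_j$ be the $(M/2)$th smallest value of $\Phi_j$, so that $0=m_0\le m_1\le\dots\le m_J$. Put
$$e_j^+=\|(\Phi_j-m_j)_+\|,\qquad e_j^-=\|(m_j-\Psi_j)_+\|.$$

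For $t\ge m_j$, the set $\mathcal N(\{\Phi_{j-1}>t\})$ lies in $\{\Phi_j>t\}$, which has probability at most $1/2$. By (5),
$$\Pr(\Phi_{j-1}>t)\le\tfrac14\Pr(\Phi_j>t).$$
For $t\le m_{j-1}$, the set $\mathcal N(\{\Psi_j<t\})$ lies in $\{\Phi_{j-1}<t\}$, which also has probability at most $1/2$. Hence
$$\Pr(\Psi_j<t)\le\tfrac14\Pr(\Phi_{j-1}<t)\le\tfrac14\Pr(\Psi_{j-1}<t).$$
Integrating these tail bounds gives $\|(\Phi_{j-1}-m_j)_+\|\le e_j^+/2$ and $\|(m_{j-1}-\Psi_j)_+\|\le e_{j-1}^-/2$. By the triangle inequality,
$$e_{j-1}^+\le\tfrac12e_j^++m_j-m_{j-1},\qquad e_j^-\le\tfrac12e_{j-1}^-+m_j-m_{j-1}.$$
Summing over $j=1,\dots,J$ yields $\sum_je_j^+\le2(e_J^++m_J)\le2\max\Phi_J$ and $\sum_je_j^-\le2m_J\le2\max\Phi_J$. Since $u_j\le(\Phi_j-m_j)_++(m_j-\Psi_j)_+$, we conclude that
$$\|\xi\|_1/\sqrt M\le\sum_j\|u_j\|\le4\|W\xi\|_\infty.\qquad∎$$

**The construction** Take a graph $(\mathcal V,\mathcal E)$ with $k$ vertices and an integer $s$ as above. Note that $|\mathcal E|\le3k/2$. Let $n$ and the rationals $b$ and $\beta\le1/100$ satisfy
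$$nb\ge1,\qquad(k/n)\,(nb)^{\max\{1,\alpha\}}\le\beta.\tag{6}$$
In particular, $k/n\le kb\le\beta$.

Let $\mathcal Z=\{0,1\}$. Let $|\mathcal Y|=2n$ if $\alpha\ne1$, and $|\mathcal Y|=n^2$ if $\alpha=1$. The $n$ observations are the $k$ vertices and $n-k$ dummy symbols. The unobserved symbols are the edges and a remaining set $\mathcal U$. Put
$$u=1-n/|\mathcal Y|-13\beta,\qquad s'=(1-\varepsilon)^2s-\varepsilon(k-s).$$
Then $1/4\le u\le q_0(\mathcal U)$, $|s'|\le k$ and $s'\ge s-2\varepsilon k$.

Write $r(e)$ and $r(\mathcal U)$ for the sums of $r$ over the corresponding rows. Since these symbols are unobserved, $r(e)=p(e)$ and $r(\mathcal U)=p(\mathcal U)$. Define the linear forms
$$\ell_0=\sum_{y\in\mathcal V}r(y,0)+\frac{s'}n\,\frac{r(\mathcal U)}u,$$
$$\ell_e=r(y,1)+r(y',1)-r(e)-b\,\frac{r(\mathcal U)}u\qquad\text{for }e=\{y,y'\}\in\mathcal E.$$
Let $\ell$ be the vector $(\ell_e)$, padded with zeros to length $2k$. Take $W$ from Lemma 6 with $d=2k$ and some $J\le d$, and put $\omega=\frac18\sqrt{J/(2k)}$.

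The features are the coefficient vectors of $\ell_0$ and of the coordinates of $W\ell/3$. They take values in $[-1,1]$, because degrees are at most three and the coefficients on $\mathcal U$ have absolute value at most $4\beta$. ∎

**Lemma 7.** *For a yes graph there is a positive feasible model $p^*$ with $p^*(\mathcal U)=u$. It is uniform on the cells of $\mathcal U$ and uniform on the dummy cells. Its vertex and edge cells have masses in $[\varepsilon^2/n,5b]$ and total mass at most $13\beta$.*

*For a no graph, every model with*
$$\|R(p)\|_\infty\le\tau_0:=\varepsilon\,\frac kn\,\min\{1,\ \omega nb/6\}$$
*has $p(\mathcal U)<(1-\varepsilon)u$.*

*Proof.* Let $I$ be an independent set of size $s$. Define $p^*$ as follows.

- For $y\in I$, use the marginal $\varepsilon/n$ and the conditional $(1-\varepsilon,\varepsilon)$. Then $r(y,\cdot)=-\frac{1-\varepsilon}n(1-\varepsilon,\varepsilon)$.
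- For $y\in\mathcal V\setminus I$, use the marginal $(1+\varepsilon)/n+3b$ and a conditional proportional to $(\varepsilon/n,3b)$. Then $r(y,\cdot)=(\varepsilon/n,3b)$.
- For $e=\{y,y'\}$, use the marginal $r(y,1)+r(y',1)-b$ and the uniform conditional. At most one endpoint lies in $I$, so this marginal lies in $[b,5b]$.

There are at most $5k/2$ such rows, each of mass at most $5b$, so their total mass is at most $13\beta$. Spread mass $u$ uniformly over $\mathcal U$, and spread the rest uniformly over the dummies. Substitution gives $\ell_0=0$ and $\ell=0$, and the bounds on the cells follow from the definitions.

Now take a no graph, so that $s>5\varepsilon k$ and $s'>0$. Suppose that $\|R(p)\|_\infty\le\tau_0$ and $p(\mathcal U)\ge(1-\varepsilon)u$. Let $I=\{y\in\mathcal V:p(y)<1/n\}$. We have $r(y,0)\ge-1/n$ on $I$, and $r(y,0)\ge0$ on $\mathcal V\setminus I$. The inequality $\ell_0\le\tau_0$ therefore gives
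$$|I|\ge(1-\varepsilon)s'-n\tau_0\ge s-4\varepsilon k.$$
For $y\in I$ we also have $r(y,1)\le0$. Every edge inside $I$ thus has $\ell_e\le-b/2$. By Lemma 6, $\|\ell\|_1\le3\tau_0/\omega$, so there are at most $6\tau_0/(\omega b)\le\varepsilon k$ such edges. Deleting one endpoint of each leaves an independent set of size at least $s-5\varepsilon k$, a contradiction. ∎

It remains to show that the divergence detects the mass missing from $\mathcal U$.

**Lemma 8.** *Let $\Lambda=\log n$ if $\alpha=1$, and $\Lambda=1$ otherwise. There are $c_1,C_1>0$, depending only on $\alpha$, such that for all large $n$ we have $G(p^*)\le C_1\beta\Lambda$, and $G(p)\ge c_1\Lambda$ whenever $p(\mathcal U)<(1-\varepsilon)u$.*

*Proof.* First let $\alpha\ne1$, so that $D=4n$. On $\mathcal U$ and on the dummies, $Dp^*(x)$ lies between $1-26\beta$ and $(1+26\beta)/(1-\beta)$. These cells contribute $O(\beta)$ to $G(p^*)$.

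There are at most $5k$ other cells, and on them $Dp^*(x)\in[4\varepsilon^2,20nb]$. Since $\alpha\ne1$, we have $g(t)=O(t^{\max\{1,\alpha\}})$ for $t\ge1$. By (6), these cells also contribute $O(\beta)$.

If $p(\mathcal U)<(1-\varepsilon)u\le(1-\varepsilon)q_0(\mathcal U)$, then Jensen's inequality on $\mathcal U$ gives $G(p)\ge g(1-\varepsilon)/4$.

Now let $\alpha=1$, so that $D=2n^2$ and $G(p)=\sum_xp(x)\log(Dp(x))$. On $\mathcal U$ we have $Dp^*(x)\le1$. The mass outside $\mathcal U$ is $1/n+13\beta\le14\beta$. Hence $G(p^*)\le14\beta\log D$.

If $p(\mathcal U)<(1-\varepsilon)u$, the complement of $\mathcal U$ has mass at least $\varepsilon$ under $p$ and at most $2/n$ under $q_0$. The log-sum inequality gives $G(p)\ge\varepsilon\log(n/2)-\log2$. ∎

**Theorem 2.** *Let $\phi$ have order $\alpha$ and let $\gamma>0$ be rational. Assume that $\alpha\le2$ or $\gamma>1$. For every $K\ge1$ there is $c>0$ for which the following is NP-hard. Given an instance with one latent bit, $n$ distinct observations and $N=\lceil n^\gamma\rceil$ features, and given a rational $B_0>0$, distinguish between these two cases:*

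1. *Some positive model has $R(p)=0$ and $B_\phi(p;q_0)\le B_0$.*
2. *Every model with $\|R(p)\|_\infty\le c\rho$ has $B_\phi(p;q_0)>KB_0$.*

*Proof.* Fix a rational $\beta\in(0,1/100]$ with $2K\kappa^2C_1\beta<c_1$ and $4C_0\beta\le1$. Let $B_0$ be a rational between $\kappa C_1\beta\Lambda D^{1-\alpha}$ and twice that number. By (2) and Lemmas 7 and 8, yes graphs give case 1, and no graphs give case 2 with $\tau_0$ in place of $c\rho$.

We must choose the parameters so that (6) holds, at most $N$ features are used, and $\tau_0=\Omega(\rho)$. Unused features are set to zero. Take $n$ to be a sufficiently large fixed polynomial in the size of the original graph. Taking disjoint copies of the graph, and multiplying $s$ accordingly, preserves yes and no graphs. We can therefore place $k$ in the intervals required below, whose lengths grow as a power of $n$.

*The case $\alpha\le2$.* Choose
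$$k\in[\beta n\rho/4,\ \beta n\rho],\qquad nb\in[\rho^{-1/a}/2,\ \rho^{-1/a}].$$
Since $\rho\to0$, condition (6) holds for large $n$. We have $\tau_0=\Omega(\rho)$ provided that $\omega nb$ is bounded away from zero, and
$$(\omega nb)^2\ge\frac{J}{512\,n\,\rho^{(a+2)/a}}.\tag{7}$$

If $\gamma\le2/(a+2)$, take $J=1$. Then $\rho\le N/n\le2n^{-a/(a+2)}$, so (7) is bounded away from zero. The number of features is at most $2C_0k+1\le N/2+1\le N$.

If $\gamma>2/(a+2)$, then $k\le n\sigma\le n^{2/(a+2)}L$, so $N/k$ grows as a power of $n$. We can take $J=\lfloor c'\log_2n\rfloor$, with a constant $c'>0$ so small that $2C_0^Jk+1\le N$. Since $n\rho^{(a+2)/a}\le L=O(\log n)$, the bound (7) is again bounded away from zero.

*The case $\alpha>2$ and $\gamma>1$.* Choose $k\in[\beta n/4,\beta n]$ and $b=1/n$, so that (6) holds. Again $N/k$ grows as a power of $n$, and we take $J=\lfloor c'\log_2n\rfloor$. Then $\tau_0=\Omega(\sqrt{\log n/n})=\Omega(\rho)$.

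In every case the instance is constructed in deterministic polynomial time. ∎

**Corollary 1.** *Assume P $\ne$ NP. Let $\phi$ have order $\alpha$, and let $N=\lceil n^\gamma\rceil$ for a rational $\gamma>1/2$. In the setting of Section 2, the LMB principle with tolerance $O(\sqrt{\log N/n})$ can be solved in polynomial time if and only if $\alpha\ge2$.*

*Proof.* For $\alpha\ge2$, apply Theorem 1. For $\alpha<2$, we have $\rho/\sqrt{\log N/n}\to\infty$. An algorithm with the stated tolerance, run with $\delta=B_0$, would then distinguish the two cases of Theorem 2 with $K=3$ for all large $n$. ∎

## 6 Summary

We considered finite, explicitly listed spaces with a uniform default, distinct observations and a number of bounded features that is a fixed power of the sample size. For every divergence of order between 0 and 2, we determined up to a constant factor the smallest tolerance at which the LMB principle can be solved globally in polynomial time, assuming P $\ne$ NP. With many features, the exponent is $1/3$ from the Itakura-Saito divergence through the KL divergence, and it rises to $1/2$ at the quadratic divergence. Moving from maximum entropy to other Bregman divergences thus has a provable computational benefit, although additive models cannot realize it.

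For orders above 2, our bounds match when $\gamma>1$, and we have not determined the best tolerance when $\gamma\le1$. Non-uniform defaults and implicitly described spaces also lie outside the scope of Theorem 1.
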